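# A SHORT PROOF AND A CORRECTION OF THE STABILITY BOUNDS FOR PERSONALIZED FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Uniform stability relates the generalization of Personalized Federated Learning (PFL) to its training schedule. Liu et al. (2025) state stability bounds for centralized and decentralized PFL (C-PFL and D-PFL) on smooth non-convex losses, using ten lemmas and two main proofs. We treat both algorithms with one lemma and one integral, by exchanging the perturbed sample one step at a time. When the shared and personalized variables are uncoupled, this proves all the stated bounds with their constants. For any positive coupling constants, we show that the stated bounds are false, so they cannot be proved at full strength. The same short argument then proves corrected bounds, with a larger exponent and an additive term independent of the number of rounds. Both changes are necessary. Our upper bounds do not depend on the communication topology.

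## 1 INTRODUCTION

Partial Model Personalization splits each client's model into shared variables $u$ and personalized variables $v_i$, which are trained in alternation. Its stability measures how much the final loss changes when one training sample is replaced. The main results of Liu et al. (2025), their Theorems 1 and 2, bound this change for C-PFL and D-PFL. All statements and numbers quoted from that paper refer to its review version.

Their proof compares two runs on different datasets. It must therefore track old errors and new errors together, conditionally on a burn-in event. For D-PFL it also estimates consensus errors spectrally. We instead compare runs that differ at a single step. Only one error is created, and it suffices to bound its growth.

This also exposes a missing effect: an error passes from $u$ to $v_i$ and back, so it grows faster than either block alone permits. Table 1 lists the resulting rates.

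**Table 1:** Dependence on the number of rounds $T$ and the local sample size $S$. Here $\mu L=\max\{\mu_uL_u,\mu_vL_v\}$, and $\rho>\mu L$ is defined in Corollary 1.

| Result | Loss | Stability |
|---|---|---|
| Stated by Liu et al. (2025) | any | $O(T^{\mu L/(1+\mu L)}/S)$ |
| Theorems 1 and 2 | uncoupled | $O(T^{\mu L/(1+\mu L)}/S)$ |
| Corollary 1 | coupled | $O(T^{\rho/(1+\rho)}/S)$ |
| Theorem 3 | coupled example | $\Omega(T^{\rho/(1+\rho)}/S)$ |

The contributions are the following.

- **One short proof for both communication modes.** It needs no burn-in conditioning, no consensus estimate and no independence between sample draws.
- **The exact range of the stated bounds.** They follow from the assumptions if and only if $L_{uv}L_{vu}=0$.
- **A sharp replacement.** We prove bounds for arbitrary coupling, and an example attains the exponent of $T$.

## 2 RELATED WORK

**Stability for generalization.** Uniform stability is due to Bousquet & Elisseeff (2002). From Hardt et al. (2016) we take the expansion bound for a gradient step and the idea of charging early perturbations the maximal loss. Sun et al. (2023) carry their scheme to federated averaging, and Liu et al. (2025) extend it to two blocks of variables. We know of no other proof for this two-block setting. Richards & Rebeschini (2020) and Le Bars et al. (2024) obtain topology-free bounds for decentralized SGD from double stochasticity alone, and we treat communication in their way. Zhang et al. (2021) use negative curvature to prove stability lower bounds for SGD, as our example does.

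**Tools from other analyses.** Letting inactive clients compute updates that are then discarded is the *virtual full participation* of Pillutla et al. (2022). Exchanging one step at a time is the classical hybrid argument, known in numerical analysis as Lady Windermere's fan (Hairer et al., 1993). Our part is to combine these tools, to control the alternating updates through running maxima, and to construct the counterexample.

## 3 PROBLEM FORMULATION

### 3.1 Problem Setup

Each of $m$ clients holds $S\ge2$ samples and has a loss $F_i(u,v;z)\in[0,U]$. For a state $w=(u_i,v_i)_{i\le m}$ and test data $z=(z_i)_{i\le m}$, put

$$f(w;z)=\frac1m\sum_iF_i(u_i,v_i;z_i),\qquad d(w,w')=\frac1m\sum_i\big(\|u_i-u_i'\|+\|v_i-v_i'\|\big).$$

**Local updating.** Training starts from a fixed state. In each round $t=0,\dots,T-1$, a client takes $K_v$ stochastic gradient steps in $v_i$ and then $K_u$ steps in $u_i$. For a block $b\in\{u,v\}$, the $k$-th step of round $t$ has counter $\tau=tK_b+k$ and learning rate $\mu_b/\tau$, where $\mu_b>0$. We count $k$ from 1 so that the first rate is finite. Each step uses a sample index that is uniform on $\{1,\dots,S\}$. These indices may depend on one another.

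**C-PFL and D-PFL.** A round ends with the communication $u_i\leftarrow\sum_jw_{ij}u_j$.

- In C-PFL, a uniform set $I_t$ of $n$ clients is active, independently of all other randomness, and $w_{ij}=\mathbf 1\{j\in I_t\}/n$. For the analysis, every client performs the local steps, and inactive clients then reset $v_i$ to its value at the start of the round. This leaves the output unchanged.
- In D-PFL, $(w_{ij})$ is a fixed doubly stochastic matrix and all clients are active. We set $n=m$.

In both cases,

$$w_{ij}\ge0,\qquad \mathbb E\sum_iw_{ij}=1.\tag{1}$$

A final averaging of the $u_i$ is one more such communication, so our results also cover that output.

### 3.2 Stability

**Definition 1 (Uniform Stability).** Let the datasets $\mathcal S,\widetilde{\mathcal S}$ differ only in sample $j^\star$ of client $i^\star$. Let $w,\widetilde w$ be the outputs on them under the same randomness. Define

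$$\varepsilon=\sup_{\mathcal S,\widetilde{\mathcal S},z}\mathbb E\,|f(w;z)-f(\widetilde w;z)|.$$

### 3.3 Basic Assumptions

These are the assumptions of Liu et al., with the quantifiers and the distance that their proof uses.

**Assumption 1 (Smoothness).** For every sample, $\nabla_uF_i$ is $L_u$-Lipschitz in $u$ and $L_{uv}$-Lipschitz in $v$. Likewise, $\nabla_vF_i$ is $L_v$-Lipschitz in $v$ and $L_{vu}$-Lipschitz in $u$. Here $L_u,L_v>0$.

**Assumption 2 (Bounded Variance).** At every point, and on every finite dataset of client $i$, the stochastic gradient $\nabla_bF_i$ has variance at most $\sigma_b^2$.

For a dataset of two samples $z,z'$, this says

$$\|\nabla_bF_i(u,v;z)-\nabla_bF_i(u,v;z')\|\le2\sigma_b.\tag{2}$$

Assuming the variance bound only on $\mathcal S$ and $\widetilde{\mathcal S}$ would not suffice, even without coupling (Remark 4).

**Assumption 3 ($G$-Lipschitz).** For every choice of sample indices and active sets, the two outputs satisfy $|f(w;z)-f(\widetilde w;z)|\le G\,d(w,\widetilde w)$.

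The loss is *uncoupled* if each $F_i(\cdot,\cdot\,;z)$ is a function of $u$ plus a function of $v$. This holds whenever $L_{uv}L_{vu}=0$, because one partial gradient then ignores the other block. For uncoupled losses we take $L_{uv}=L_{vu}=0$.

## 4 THEORETICAL ANALYSIS

We use the abbreviations

$$K=\max_bK_b,\qquad \mu L=\max_b\mu_bL_b,\qquad B_b=\frac{G\sigma_b}{L_b},\qquad R_b=\Big(\frac{TK_b}{\tau_0}\Big)^{\mu_bL_b}.$$

The corrected bounds involve two further constants:

$$\gamma=\max\{\mu_uL_u+\mu_vL_{vu},\ \mu_vL_v+\mu_uL_{uv}\},\qquad q=\begin{cases}0&\text{if the loss is uncoupled},\\ \gamma+2&\text{otherwise}.\end{cases}$$

### 4.1 Stability for Centralized Personalization

For $\mu_b\le1/L_b$, Theorem 1 of Liu et al. asserts

$$\varepsilon\le\frac{nU\tau_0}{mS}+\frac{2B_uR_u}{mS}+\Big(1+\frac{L_{uv}}{L_u}R_u\Big)\frac{2B_vR_v}{mS},\tag{P1}$$

$$\varepsilon\le\frac4{mS}(B_u+B_v)^{\frac1{1+\mu L}}(nUTK)^{\frac{\mu L}{1+\mu L}}.\tag{P2}$$

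**Theorem 1 (Stability of C-PFL).** *Under Assumptions 1–3, for all $\mu_u,\mu_v>0$ and every real $\tau_0>0$,*

$$\varepsilon\le\frac1{mS}\sum_{b\in\{u,v\}}\Big[nU(\tau_0+qK_b)+2B_b\Big(\frac{TK_b}{\tau_0}\Big)^{\gamma}\Big].\tag{3}$$

*Consequently,*

$$\varepsilon\le\frac4{mS}(B_u+B_v)^{\frac1{1+\gamma}}(nUTK)^{\frac\gamma{1+\gamma}}+\frac{qnU(K_u+K_v)}{mS}.\tag{4}$$

*If the loss is uncoupled, then also*

$$\varepsilon\le\frac{nU\tau_0+2B_uR_u+2B_vR_v}{mS}.\tag{5}$$

**Remark 1 (Recovering the stated bounds).** For an uncoupled loss, $\gamma=\mu L$ and $q=0$. Thus (4) is exactly (P2), and (5) implies (P1).

### 4.2 Stability for Decentralized Personalization

Theorem 2 of Liu et al. asserts

$$\varepsilon\le\frac{U\tau_0+2c_uB_uR_u+2c_vB_vR_v}{S},\tag{P3}$$

$$\varepsilon\le\frac4S(c_uB_u+c_vB_v)^{\frac1{1+\mu L}}(UTK)^{\frac{\mu L}{1+\mu L}}.\tag{P4}$$

Here $c_u=(1+6\sqrt m\kappa_\lambda)/m$ and $c_v=1+6\sqrt m\kappa_\lambda L_{uv}/(mL_v)$, for a topology constant $\kappa_\lambda\ge0$.

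**Theorem 2 (Stability of D-PFL).** *Under Assumptions 1–3, all conclusions of Theorem 1 hold for D-PFL with $n=m$, for every doubly stochastic mixing matrix. In particular,*

$$\varepsilon\le\frac4S\Big(\frac{B_u+B_v}m\Big)^{\frac1{1+\gamma}}(UTK)^{\frac\gamma{1+\gamma}}+\frac{qU(K_u+K_v)}S.$$

**Remark 2 (Role of the topology).** For an uncoupled loss, this proves (P3) and (P4) with both $c_u$ and $c_v$ lowered to $1/m$. For every loss, D-PFL has the same bound as C-PFL with full participation.

### 4.3 Sharpness of the Corrected Bounds

**Corollary 1 (Improved exponent).** *Let $L_{uv},L_{vu}>0$. Let $\rho$ be the largest eigenvalue of*

$$M=\begin{pmatrix}\mu_uL_u&\mu_uL_{uv}\\ \mu_vL_{vu}&\mu_vL_v\end{pmatrix},$$

*with positive left eigenvector $(1,\theta)$. For both algorithms, (3) and (4) hold with $\gamma,q,G$ replaced by $\rho,\ \rho+2,\ G\max\{\theta,1/\theta\}$.*

The eigenvalue $\rho$ is the larger root of $(\rho-\mu_uL_u)(\rho-\mu_vL_v)=\mu_u\mu_vL_{uv}L_{vu}$. Hence $\rho>\mu L$.

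**Theorem 3 (Lower bounds).** *Fix $m$, positive $L_u,L_v,\mu_u,\mu_v$, and $L_{uv}=L_{vu}=\chi\sqrt{L_uL_v}$ with $0<\chi<1$. Run C-PFL with $n=m$, or D-PFL with any mixing matrix, from the origin with independent sample draws. In each case below, there are a constant $c>0$ and a fixed loss satisfying Assumptions 1–3 with the stated property.*

*(a) Fix $K_u,K_v$. Then $\sigma_v=0$, and $\varepsilon\ge c\,T^{\rho/(1+\rho)}/S$ for all large $T$ and all $S\ge T$.*

*(b) Let $\mu_uL_u=1$, $T=1$ and $K_u=K_v=K$. Then $\varepsilon\ge cK/S$ for all $K$ and all $S\ge K$.*

Part (a) matches Corollary 1. Part (b) shows that the additive term in (4) cannot be dropped for any choice of $\gamma$, since the first term is sublinear in $K$.

**Corollary 2 (Range of the stated bounds).** *Fix the smoothness constants and $0<\mu_b\le1/L_b$. Each of (P1)–(P4) holds for all instances if and only if $L_{uv}L_{vu}=0$.*

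*Proof.* Remarks 1 and 2 give sufficiency. If $L_{uv}L_{vu}>0$, apply Theorem 3(a) with $\chi\sqrt{L_uL_v}\le\min\{L_{uv},L_{vu}\}$. Take $\tau_0=T^{\mu L/(1+\mu L)}$. Since $\sigma_v=0$, all four right-hand sides are $O(T^{\mu L/(1+\mu L)}/S)$. This contradicts the lower bound as $S=T\to\infty$. ∎

**Remark 3 (Comparison with the original proof).** Display (18) of Liu et al. carries the term $L_{vu}\Delta_u$ back to the burn-in time, where it vanishes. But $\Delta_u$ grows during training, so this discards the feedback from $u$ to $v$. The failure of (P2)–(P4) persists for any $\sigma_v>0$, since their exponent of $T$ is unchanged.

## 5 CONCLUSION

Exchanging the perturbed sample one step at a time reduces the stability of C-PFL and D-PFL to a single growth estimate. It proves the bounds of Liu et al. for all smoothness constants for which they are valid, and gives corrected bounds for the rest.

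**Limitation.** The lower bounds assume full participation and do not track the dependence on $m$. As in the original theorems, $\varepsilon$ concerns the client-averaged objective. For one client's own $G$-Lipschitz loss, the proof applies with $mG$ in place of $G$. We do not revisit the excess-risk corollaries.

## REFERENCES

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2:499–526, 2002.

E. Hairer, S. P. Nørsett, and G. Wanner. *Solving Ordinary Differential Equations I*. Springer, 2nd edition, 1993.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

B. Le Bars, A. Bellet, M. Tommasi, K. Scaman, and G. Neglia. Improved stability and generalization guarantees of the decentralized SGD algorithm. *ICML*, 2024.

Y. Liu, Q. Li, J. Tan, Y. Shi, L. Shen, and X. Cao. Understanding the stability-based generalization of personalized federated learning. *ICLR*, 2025. Review version.

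K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, and L. Xiao. Federated learning with partial model personalization. *ICML*, 2022.

D. Richards and P. Rebeschini. Graph-dependent implicit regularisation for distributed stochastic subgradient descent. *JMLR*, 21, 2020.

Y. Sun, L. Shen, and D. Tao. Towards understanding generalization and stability gaps between centralized and decentralized federated learning. arXiv:2310.03461, 2023.

Y. Zhang, W. Zhang, S. Bald, V. Pingali, C. Chen, and M. Goswami. Stability of SGD: Tightness analysis and improved bounds. arXiv:2102.05274, 2021.

## A GENERALIZATION BOUNDS FOR C-PFL AND D-PFL

### A.1 Preliminary Lemma

Number the local steps $e=1,\dots,T(K_u+K_v)$ in order of execution, with the clients working in parallel. Let $w^{(e)}$ be the output of the run that reads $\widetilde{\mathcal S}$ in the first $e$ steps and $\mathcal S$ afterwards. All these runs share their randomness. The first output $w^{(0)}$ is $w$, and the last is $\widetilde w$.

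If step $e$ has block $b$ and counter $\tau$, put $D_{b,\tau}=d(w^{(e-1)},w^{(e)})$. The triangle inequality gives

$$d(w,\widetilde w)\le\sum_b\sum_{\tau=1}^{TK_b}D_{b,\tau}.\tag{6}$$

**Lemma 1 (Exchanging one step).** *We have $\Pr(D_{b,\tau}>0)\le n/(mS)$. If $\tau>qK_b$, then*

$$\mathbb E D_{b,\tau}\le\frac{2\mu_b\sigma_b}{mS\tau}\Big(\frac{TK_b}{\tau-qK_b}\Big)^\gamma.$$

*For an uncoupled loss, $\gamma$ may be replaced by $\mu_bL_b$.*

*Proof.* The two outputs agree unless client $i^\star$ draws $j^\star$ at step $e$ and is active in that round. This proves the first claim.

The draw has probability $1/S$. Fix any values of all the sample indices for which it occurs. At each moment, let

$$x=\frac1m\sum_i\mathbb E\|u_i-u_i'\|,\qquad y=\frac1m\sum_i\mathbb E\|v_i-v_i'\|$$

be the distances between the two runs, averaged over the active sets. Let $X,Y$ be the largest values of $x,y$ so far, and put $P=X+Y$. Before step $e$ we have $P=0$. Just after it, (2) gives $P\le2\mu_b\sigma_b/(m\tau)$. From then on both runs read the same samples, and it remains to bound the factor by which $P$ grows.

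*Communication does not change $X$ or $Y$.* The weights are independent of the current states, so (1) and the triangle inequality show that $x$ does not increase. The new $y$ is a convex combination of its current value and its value at the start of the round, with weights $n/m$ and $1-n/m$.

*Local steps increase them slowly.* By Assumption 1, a step with counter $s$ raises only the maximum of its own block, and by at most

$$\frac{\mu_u(L_uX+L_{uv}Y)}s\ \text{ for a $u$-step},\qquad\frac{\mu_v(L_{vu}X+L_vY)}s\ \text{ for a $v$-step}.\tag{7}$$

If the loss is uncoupled, only block $b$ ever differs. The growth factor is then at most

$$\prod_{s=\tau+1}^{TK_b}\Big(1+\frac{\mu_bL_b}s\Big)\le\Big(\frac{TK_b}\tau\Big)^{\mu_bL_b}\le\Big(\frac{TK_b}\tau\Big)^{\gamma}.$$

Otherwise $q=\gamma+2$, and step $e$ lies in a round $t\ge\tau/K_b-1>\gamma+1$. In a round $r\ge t$, the values $1/s$ sum to at most $1/r$ in each block. Bound $X,Y$ in (7) by their values at the end of the round, and add the increments:

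$$P_{\rm end}\le P_{\rm start}+\frac\gamma rP_{\rm end},\qquad\text{that is,}\qquad P_{\rm end}\le\Big(1+\frac\gamma{r-\gamma}\Big)P_{\rm start}.\tag{8}$$

For $r=t$, "start" means just after step $e$. The growth factor is therefore at most

$$\exp\Big(\sum_{r=t}^{T-1}\frac\gamma{r-\gamma}\Big)\le\Big(\frac T{t-1-\gamma}\Big)^\gamma\le\Big(\frac{TK_b}{\tau-qK_b}\Big)^\gamma.\qquad∎$$

### A.2 Main Proof for Theorems 1 and 2

Fix a block $b$. Define the nonincreasing function

$$\varphi(s)=\begin{cases}nU,&s\le0,\\ \min\{nU,\ 2G\mu_b\sigma_b(TK_b)^\gamma s^{-1-\gamma}\},&s>0.\end{cases}$$

Lemma 1 gives $\mathbb E\min\{U,GD_{b,\tau}\}\le\varphi(\tau-qK_b)/(mS)$. The map $a\mapsto\min\{U,a\}$ is subadditive on $[0,\infty)$, so

$$mS\;\mathbb E\min\Big\{U,\,G\sum_\tau D_{b,\tau}\Big\}\le\int_{-qK_b}^\infty\varphi(s)\,ds\le nU(\tau_0+qK_b)+2B_b\Big(\frac{TK_b}{\tau_0}\Big)^\gamma.\tag{9}$$

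The last step splits the integral at $\tau_0$ and uses $\mu_b/\gamma\le1/L_b$.

By Assumption 3 and (6),

$$|f(w;z)-f(\widetilde w;z)|\le\sum_b\min\Big\{U,\,G\sum_\tau D_{b,\tau}\Big\}.$$

Summing (9) over $b$ proves (3). For (4), bound $K_b$ by $K$ inside the powers and take

$$\tau_0=\Big(\frac{B_u+B_v}{nU}\Big)^{\frac1{1+\gamma}}(TK)^{\frac\gamma{1+\gamma}},$$

or let $\tau_0\downarrow0$ if $B_u+B_v=0$.

For (5), write $f(\cdot\,;z)=f_u+f_v$, where $f_b$ depends only on block $b$. The oscillations $U_b=\sup f_b-\inf f_b$ satisfy $U_u+U_v\le U$. Neither block affects the updates of the other. So we may apply Assumption 3 with the other block's indices changed to avoid $j^\star$, and then telescope in block $b$ alone. This gives

$$|f_b(w)-f_b(\widetilde w)|\le\min\Big\{U_b,\,G\sum_\tau D_{b,\tau}\Big\}.$$

Now use (9) with $U_b,\ \mu_bL_b,\ 0$ in place of $U,\gamma,q$, and sum over $b$. ∎

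**Proof of Corollary 1.** Take $P=X+\theta Y$ in Lemma 1. Since $(1,\theta)M=\rho(1,\theta)$, inequality (8) holds with $\rho$ in place of $\gamma$. Converting between $P$ and $X+Y$ at the two ends costs a total factor $\max\{\theta,1/\theta\}$. As $\rho\ge\mu_bL_b$, the rest is unchanged. ∎

## B LOWER BOUNDS FOR C-PFL AND D-PFL

### B.1 The Example

The change of variables $(u,v)\mapsto(\sqrt{L_u}\,u,\sqrt{L_v}\,v)$ replaces $\mu_b$ by $\mu_bL_b$ and preserves $\rho$. We may thus assume $L_u=L_v=1$ and $L_{uv}=L_{vu}=\chi$.

Let $g(s)=\max\{0,1-|s-1|\}$ and $\psi(s)=\int_0^sg$. Both take values in $[0,1]$, and $g$ is 1-Lipschitz. For $u,v\in\mathbb R$ and $z\in\{0,1\}$, give every client the loss

$$F(u,v;z)=2-(1-\chi)\big[\psi(u+z)+\psi(v)\big]-\chi\,\psi(u+v).\tag{10}$$

Both partial derivatives lie in $[-1,0]$. Assumptions 1–3 hold with $U=2$, $G=1$, $\sigma_u=1/2$ and $\sigma_v=0$.

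Let $\mathcal S$ consist of zeros, let $\widetilde{\mathcal S}$ contain a single one, and test at $z=0$. On $\mathcal S$ the run stays at the origin. On $\widetilde{\mathcal S}$ all coordinates stay nonnegative, local steps never decrease them, and communication preserves the client means $\bar u,\bar v$. Hence these means are nondecreasing.

Suppose the final state has $\bar u+\bar v\ge\delta$, where $0<\delta\le1$. Then some client has $u_i+v_i\ge\delta$, so

$$f(w;0)-f(\widetilde w;0)\ge\frac{\chi\psi(\delta)}m=\frac{\chi\delta^2}{2m}.\tag{11}$$

Finally, $k\le S$ independent draws include $j^\star$ with probability at least $k/S-\binom k2/S^2\ge k/(2S)$.

### B.2 Main Proof for Theorem 3

**(a)** Let $1\le t_0\le T$. Consider the event that client $i^\star$ draws $j^\star$ in a $u$-step of the first $t_0$ rounds. It has probability at least $t_0/(2S)$.

Suppose this event occurs and the final state has $\bar u+\bar v<1/(2m)$. Then $u_i+v_i\le1/2$ for every client at all times. In this region $g(u+1)\ge1/2\ge u$, so both samples satisfy

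$$-\nabla_uF\ge u+\chi v,\qquad-\nabla_vF=\chi u+v.$$

Put $Z=\bar u+\theta\bar v$. The draw of $j^\star$ ensures $Z\ge\mu_u(1-\chi)/(2mK_ut_0)$ after $t_0$ rounds.

In round $t$, the learning rates of block $b$ sum to at least $\mu_b/(t+1)$. The vector $(\bar u,\bar v)^\top$ therefore increases, coordinatewise, by at least $M/(t+1)$ times its value at the start of the round. Thus $Z$ is multiplied by at least $1+\rho/(t+1)$. From $\ln(1+\rho/j)\ge\rho/(j+\rho)$ we get

$$\prod_{j=t_0+1}^T\Big(1+\frac\rho j\Big)\ge\Big(\frac{T+1+\rho}{t_0+1+\rho}\Big)^\rho\ge\Big(\frac T{(2+\rho)t_0}\Big)^\rho.$$

The final value of $Z$ is thus at least $c_1T^\rho/t_0^{1+\rho}$, with $c_1>0$ independent of $T,t_0,S$.

Take $t_0=\lfloor c_2T^{\rho/(1+\rho)}\rfloor$, which lies in $[1,T]$ for large $T$. For a small enough constant $c_2>0$, the last bound contradicts $Z\le\max\{1,\theta\}/(2m)$. So on our event, (11) applies with $\delta=1/(2m)$, and

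$$\varepsilon\ge\frac{\chi\,t_0}{16m^3S}.$$

**(b)** Replace the bracket in (10) by $\psi(u)+\psi(v+z)$. This exchanges $\sigma_u$ and $\sigma_v$ and preserves the rest of Section B.1.

With probability at least $K/(2S)$, client $i^\star$ draws $j^\star$ in a $v$-step. The first such step starts at the origin, so this client's $v$-steps end with $v\ge(1-\chi)\mu_v/K$.

As long as $u+v\le1$, its $k$-th $u$-step multiplies $u+\chi v$ by $1+1/k$, because $\mu_u=1$. Either $u+v$ exceeds 1, or these steps end with $u=K\chi v\ge\chi(1-\chi)\mu_v$. In both cases (11) applies with $\delta=\min\{1,\chi(1-\chi)\mu_v\}/m$, which does not depend on $K$ or $S$. ∎

**Remark 4 (The quantifier in Assumption 2).** Take (10) with $\chi=0$ and $m=n=T=K_u=K_v=\mu_u=\mu_v=1$. With probability $1/S$, the perturbed run ends at $u=1$, so the expected loss difference is $1/(2S)$. On these two datasets the gradient variance is at most $1/S$. Using $\sigma_u=S^{-1/2}$ in (P2) would give the false bound $O(S^{-5/4})$. A variance bound on those two datasets alone is therefore insufficient.
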